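# Ekeland's Principle without Transitivity: Sharp Variational Principles under Variable Domination Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an Ekeland-type variational principle on quasimetric spaces for efficient and nondominated solutions under domination structures that may be nonmonotone and may generate cycles. Transitivity is replaced by an inequality with an error term. The price is a gap between the rate at which the new point is reached and the rate at which it is optimal. Zero error gives zero gap and recovers both main theorems of Bao, Mordukhovich, Soubeyran and Tammer. For continuous structures we determine the order of the gap, which is smaller for uniformly pointed cones than for general ones. For Lipschitz structures the principle holds for all Hölder cost mappings of exponent above $1/2$ and can fail at $1/2$. As an application we obtain a position that is both an ex ante and an ex post variational trap.

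## 1. Introduction

The Ekeland variational principle (EVP) [11] turns an approximate minimizer into an exact minimizer of a slightly perturbed function. In vector optimization, outcomes are often compared through a *domination structure* in the sense of Yu [20], which attaches to each outcome its own set of deteriorations. Such a structure generates two binary relations, *efficiency* and *nondomination*. In general neither is transitive, whereas the usual proofs of the EVP rely on nested lower sections.

Bao, Mordukhovich, Soubeyran and Tammer [5] obtained one principle for each relation. Both restore transitivity by working with the single domination set attached to the starting point. The other results known to us either assume inclusions between domination sets or reach their conclusion only for a scalarization anchored at the starting point.

We remove these restrictions. Suppose that the domination sets vary with modulus $a$ and the cost mapping with modulus $b$. Let $x_0$ be an $\varepsilon k$-efficient or $\varepsilon k$-nondominated solution, and write $\varepsilon=\lambda r$. We find a point within quasidistance $r$ of $x_0$ that improves on $x_0$ at rate $\lambda$. This point solves exactly, *for the variable structure itself*, the problem perturbed at any rate above
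$$
\lambda+16\int_0^r a'(t)b'(t)\,dt .
$$
For cones that are pointed with constant $\kappa$, it suffices to exceed
$$
\lambda+2\kappa\sup_{0<t\le r}\frac{a(t)b(t)}{t}.
$$
Examples show that both gaps have the right order in the range where they do not exceed $\lambda$.

Section 2 describes the two relations through a scalar *gain*. Section 3 reviews earlier principles and shows that the nondomination theorem of [5] also concerns a constant structure. Section 4 contains the main theorem, its form in terms of the problem data, and the proof of sharpness. Section 5 applies the results to variational traps.

## 2. Solution Concepts and Gains for Domination Structures

Throughout, $(X,q)$ is a quasimetric space: $q\ge0$, $q(x,x)=0$, and the triangle inequality holds. Put $\overline{\{x\}}:=\{u\mid q(x,u)=0\}$.

A sequence *forward-converges* to $x$ if $q(x_n,x)\to0$. It is *forward-Cauchy* if $\sup_{m\ge n}q(x_n,x_m)\to0$. The space is *forward-complete* if all forward-Cauchy sequences forward-converge. It is *forward-Hausdorff* if forward limits are unique, in which case $\overline{\{x\}}=\{x\}$. A *generalized Picard sequence* of $W:X\rightrightarrows X$ satisfies $x_{n+1}\in W(x_n)$, and its *length* is $\sum_n q(x_n,x_{n+1})$.

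Let $Y$ be a real linear space, $k\in Y\setminus\{0\}$, and $f:X\to Y$. Let $\mathcal D:Y\rightrightarrows Y$ be a domination structure, so that $0\in\mathcal D(y)$ for all $y$. Write $\mathcal D_x:=\mathcal D(f(x))$. Except in Section 3, we assume for every $x$:

**(S)** $\mathcal D_x+\operatorname{cone}(k)\subseteq\mathcal D_x$, $\ \mathcal D_x\cap(-\operatorname{cone}(k))=\{0\}$, and $\mathcal D_x$ is $k$-vectorially closed.

Given the first condition, the last means that $z\in\mathcal D_x$ whenever $z+tk\in\mathcal D_x$ for all $t>0$. Define
$$
g_x(z):=\sup\{t\in\mathbb R\mid z-tk\in\mathcal D_x\}\in[-\infty,\infty].
$$
Up to signs, this is the Gerstewitz functional [14]. By (S) we have $g_x(0)=0$ and, for real $t$,
$$
z-tk\in\mathcal D_x\iff t\le g_x(z).
$$
If $\mathcal D_x+\mathcal D_x\subseteq\mathcal D_x$, then $g_x$ is superadditive. We use the convention $(+\infty)+(-\infty)=-\infty$.

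**Definition 2.1 (gains).** The gains of the move from $x$ to $u$ under efficiency and under nondomination are
$$
G_E(x,u):=g_x(f(x)-f(u)),\qquad G_N(x,u):=g_u(f(x)-f(u)).
$$
The letter $G$ denotes either one. For $\nu>0$ put
$$
W_\nu(x):=\{u\in X\mid G(x,u)\ge\nu q(x,u)\}.
$$

Thus $u\in W_\nu(x)$ means that $f(x)-f(u)-\nu q(x,u)k$ lies in $\mathcal D(f(x))$ for efficiency, and in $\mathcal D(f(u))$ for nondomination. Always $x\in W_\nu(x)$.

**Definition 2.2 (approximate solutions; see [5]).** Let $\varepsilon>0$. A point $x_0$ is $\varepsilon k$*-efficient* if $f(x_0)-f(u)-\varepsilon k\notin\mathcal D_{x_0}\setminus\{0\}$ for all $u$. It is $\varepsilon k$*-nondominated* if this holds with $\mathcal D_u$ in place of $\mathcal D_{x_0}$. We call $x_0$ an $\varepsilon k$*-solution* if it has the property corresponding to $G$.

By (S), an $\varepsilon k$-solution satisfies $G(x_0,\cdot)\le\varepsilon$. Conversely, $G(x_0,\cdot)<\varepsilon$ makes $x_0$ an $\varepsilon k$-solution.

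**Definition 2.3 (moduli).** A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. For two moduli $a,b$ set
$$
I(r):=\int_0^r a'(t)b'(t)\,dt,\qquad J(r):=\sup_{0<t\le r}\frac{a(t)b(t)}t .
$$

The functions $a'$ and $a(t)/t$ are nonincreasing, $a'(t)\le a(t)/t$, and the same is true for $b$. Chebyshev's integral inequality therefore gives
$$
\int_s^t a'b'\ge\frac{(a(t)-a(s))(b(t)-b(s))}{t-s}\qquad(0\le s<t).\tag{2.1}
$$
We also have
$$
J(r)\le I(r),\qquad J(2r)\le2J(r),\qquad I(\theta r)\ge\theta I(r)\quad(0<\theta\le1).\tag{2.2}
$$
Both $I(r)$ and $J(r)$ vanish exactly when $a\equiv0$ or $b\equiv0$.

## 3. Overview and Elaborations of Known Results

The two main results of [5] can be stated together. Numbers and labels refer to the arXiv version.

**Theorem 3.1 ([5, Theorems 4.7 and 4.14]).** *Let $\varepsilon>0$ and $\lambda=\sqrt\varepsilon$. Suppose that $\Theta:=\mathcal D_{x_0}$ has the properties in* (S) *and that $\Theta+\Theta\subseteq\Theta$. Consider one of two cases.*

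**(E)** $W(x):=\{u\mid f(x)-f(u)-\lambda q(x,u)k\in\Theta\}$.

**(N)** $W(x):=\{u\mid f(x)-f(u)-\lambda q(x,u)k\in\mathcal D_u\}$, *and the following hold:*

- (F3-b) $\mathcal D_x+\operatorname{cone}(k)\subseteq\mathcal D_x$ *for all* $x$;
- (F3-c) $f(u)-f(w)\in\mathcal D_w$ *implies* $\mathcal D_w+\mathcal D_u\subseteq\mathcal D_w$;
- (F3-d) $\mathcal D_x\subseteq\Theta$ *for all* $x\in W(x_0)$.

*Assume that $g_{x_0}(f(x_0)-f(\cdot))$ is bounded above on $W(x_0)$. Assume also that $\bigcap_nW(x_n)\ne\emptyset$ for each generalized Picard sequence of $W$ of finite length. Then some $x_*\in W(x_0)$ satisfies $W(x_*)\subseteq\overline{\{x_*\}}$. If $x_0$ is an $\varepsilon k$-solution, then $q(x_0,x_*)\le\sqrt\varepsilon$.*

We have made two adjustments. Condition (F3-b) is stated in [5] on $W(x_0)$, but the proof there uses it at all points. The value $\varepsilon=0$ must be excluded, as $f(x)=e^x$ on $\mathbb R$ shows.

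Case (E) involves only the fixed set $\Theta$. To pass to the variable structure, [5] assumes $\mathcal D_{x_*}\subseteq\Theta$, which is a condition on the unknown point. Case (N) also turns out to involve only $\Theta$.

**Proposition 3.2 (constancy of the structure).** *In case* (N), *every $u\in W(x_0)$ satisfies $\mathcal D_u=\Theta$ and $W(u)\subseteq W(x_0)$.*

**Proof.** By (F3-b), $f(x_0)-f(u)\in\mathcal D_u$. Then (F3-c) and $0\in\mathcal D_u$ give $\Theta\subseteq\mathcal D_u$, and (F3-d) gives equality.

If $w\in W(u)$, then likewise $\mathcal D_w+\mathcal D_u\subseteq\mathcal D_w$. Add the inclusions that define $u\in W(x_0)$ and $w\in W(u)$. The triangle inequality and (F3-b) then yield $w\in W(x_0)$. $\square$

**Comment 3.3.** **(a)** The principles in [3, 4] allow variable cones but require them to be monotone along improving moves. The results for efficient solutions in [2, 18] require the relevant domination sets to lie in the initial one; see [5, Section 3].

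**(b)** For nondominated solutions, [2, Theorem 4.7] and the recent theorem of Durea, Günther, Strugariu and Tammer [10, Theorem 3.1] assume continuity of the data. They produce a minimizer of a perturbed scalarization; in [10] it is $-G_N(x_0,\cdot)$. They do not assert that the new point is nondominated in a perturbed vector problem.

**(c)** One may regard $-G$ as an equilibrium bifunction. The principles in [6, 16] then require $G(x,w)\ge G(x,u)+G(u,w)$. Castellani and Giuli [7] weaken this to the absence of cycles with positive total gain; see [1] for a version on graphs. Further work generalizes the underlying space or the perturbation [8, 15]. Our results allow cycles in which every move has positive gain.

## 4. New Variational Principles for Nontransitive Domination Structures

The main theorem treats both relations at once.

**Theorem 4.1 (variational principle without transitivity).** *Let $x_0\in X$ and $\lambda,r>0$. Let $a,b$ be moduli with $I(r)<\infty$, and put $\mu:=\lambda+16I(r)$. Assume the following.*

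**(G1)** (boundedness condition) $G(x_0,u)\le\lambda r$ *for all* $u\in W_\lambda(x_0)$.

**(G2)** (approximate transitivity) *There is a set $\mathcal M\subseteq X\times X$ containing the graph of $W_\lambda$ such that, whenever $(x,u),(u,w)\in\mathcal M$,*
$$
G(x,w)\ge G(x,u)+G(u,w)-a(q(x,u))\,b(q(u,w)).
$$

**(G3)** (limiting condition) *For each generalized Picard sequence $\{x_n\}$ of $W_\mu$ that starts at $x_0$ and has finite length, there is a point $x_*$ with one of two properties:*

- **(a)** $x_*\in W_\mu(x_n)$ *for all large* $n$;
- **(b)** $q(x_n,x_*)\to0$, $\ \liminf_nG(x_n,x_*)\ge0$, *and* $(x_n,x_*)\in\mathcal M$ *for all large* $n$.

*Then there exists $x_*\in X$ such that:*

**(i)** $x_*\in W_\lambda(x_0)$.

**(ii)** $G(x_*,u)\le\mu q(x_*,u)$ *for all $u\in X$. Hence $W_\nu(x_*)\subseteq\overline{\{x_*\}}$ for every $\nu>\mu$. If $\mu=\lambda$, this inclusion also holds for $\nu=\lambda$.*

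**(iii)** $q(x_0,x_*)\le r$.

In a forward-Hausdorff space, the inclusion in (ii) says that for all $u\ne x_*$,
$$
f(x_*)-f(u)-\nu q(x_*,u)k\notin
\begin{cases}\mathcal D(f(x_*))&\text{(efficiency)},\\ \mathcal D(f(u))&\text{(nondomination)}.\end{cases}
$$

The proof selects a greedy Picard sequence, as in [5, 9]. The sets $W_\mu(x_n)$ are no longer nested, so we must control the errors that accumulate along arbitrarily many moves. This is done in Claim 1, a one-sided discrete estimate in the spirit of Young's inequality [19] and the sewing lemma [12, 13]. It serves here as a tool, and we claim no novelty for it as a statement about integration.

**Proof.** Put $\delta:=\mu-\lambda$. A *chain* is a finite sequence $u_0=x_0,u_1,\dots,u_n$ with $u_{i+1}\in W_\mu(u_i)$. Write $s_i:=\sum_{m<i}q(u_m,u_{m+1})$, so that $s_n$ is its length.

**Claim 1:** *Suppose $s_n\le2r$. Define $R(i,i+1):=0$ and, for $j\ge i+2$,*
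$$
R(i,j):=\min_{i<l<j}\big\{R(i,l)+R(l,j)+a(s_l-s_i)\,b(s_j-s_l)\big\}.
$$
*Then $R(i,j)\le16I(r)(s_j-s_i)$.*

If $a\equiv0$ or $b\equiv0$, then $R=0$. So assume that both moduli are positive on $(0,\infty)$. Note that $R(i,j)=0$ when $s_i=s_j$.

Let $\Lambda(t)$ be the least nonnegative number such that $R(i,j)\le\Lambda(t)(s_j-s_i)$ whenever $s_j-s_i\le t$. There are finitely many indices, so $\Lambda(t)=0$ for small $t$. We show that, for $0<\tau<t$,
$$
\Lambda(t)\le\Lambda(\tau)+\frac2\tau\min\{a(t)b(\tau),\,a(\tau)b(t)\}.\tag{4.1}
$$

Take $i<j$ with $\tau<L:=s_j-s_i\le t$. Split the steps from $i$ to $j$ into the least possible number $N$ of consecutive blocks, each of which is a single step or has length at most $\tau$. Let $L_1,\dots,L_N$ be the block lengths. The value of $R$ on block $m$ is at most $\Lambda(\tau)L_m$.

If $N=1$, the block is a single step and $R(i,j)=0$. Otherwise minimality gives $L_m+L_{m+1}>\tau$ for all $m<N$, so $L/(N-1)\ge\tau/2$. Joining the blocks from left to right and using the concavity of $b$ yields
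$$
\begin{aligned}
R(i,j)&\le\Lambda(\tau)L+a(t)\sum_{m=2}^Nb(L_m)\\
&\le\Lambda(\tau)L+a(t)(N-1)\,b\Big(\frac L{N-1}\Big)
\le\Big(\Lambda(\tau)+\frac{2a(t)b(\tau)}\tau\Big)L .
\end{aligned}
$$
Joining them from right to left gives the same bound with $a$ and $b$ interchanged. This proves (4.1).

Set $t_0:=2r$. Let $t_{m+1}$ be the largest $t$ with $a(t)\le a(t_m)/2$ and $b(t)\le b(t_m)/2$. Then $0<t_{m+1}\le t_m/2$ by concavity, and one of the two inequalities is an equality at $t_{m+1}$. Hence (4.1) and (2.1) give
$$
\Lambda(t_m)-\Lambda(t_{m+1})\le\frac{4a(t_{m+1})b(t_{m+1})}{t_{m+1}}\le16\int_{t_{m+2}}^{t_{m+1}}a'b'.
$$
Summing over $m$, we obtain $\Lambda(2r)\le16I(t_1)\le16I(r)$.

**Claim 2:** *Suppose $s_n\le2r$, and let $c_i$ be real numbers with $\mu q(u_i,u_{i+1})\le c_i\le G(u_i,u_{i+1})$. Then*
$$
G(x_0,u_n)\ge\sum_{i<n}c_i-\delta s_n .
$$

We prove by induction on $j-i$ that
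$$
G(u_i,u_j)\ge\sum_{m=i}^{j-1}c_m-R(i,j).
$$
This is clear for $j=i+1$. Whenever it holds for a pair $i<j$, Claim 1 gives $G(u_i,u_j)\ge\lambda(s_j-s_i)\ge\lambda q(u_i,u_j)$, so $(u_i,u_j)\in\mathcal M$. For the inductive step we may therefore apply (G2) to $u_i,u_l,u_j$, where $l$ attains the minimum defining $R(i,j)$. Taking $i=0$ and $j=n$ and using Claim 1 proves Claim 2.

The rest of the proof uses the value of $\delta$ only through Claim 2 and the inequality $\delta\ge a(r)b(r)/r$.

**Claim 3:** *Every chain satisfies*
$$
s_n\le r,\qquad G(x_0,u_n)\ge\lambda s_n,\qquad \sum_{i<n}G(u_i,u_{i+1})\le\mu r .
$$

We prove the first two inequalities by induction, the case $n=0$ being trivial. Suppose they hold for $n-1$, and put $t:=q(u_{n-1},u_n)$.

If $t\le r$, then $s_n\le2r$, and Claim 2 gives $G(x_0,u_n)\ge\lambda s_n$. If $t>r$, then $a(r)b(t)\le t\,a(r)b(r)/r\le\delta t$. Since $(x_0,u_{n-1})\in\mathcal M$, condition (G2) gives
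$$
G(x_0,u_n)\ge\lambda s_{n-1}+\mu t-\delta t=\lambda s_n .
$$
In both cases $u_n\in W_\lambda(x_0)$, and (G1) forces $s_n\le r$.

Finally, Claim 2 and (G1) give $\sum c_i\le\lambda r+\delta r$ for all admissible $c_i$. This is the third inequality.

**Claim 4:** *Put $\sigma(x):=\sup\{G(x,u)\mid u\in W_\mu(x)\}\ge0$. There are a generalized Picard sequence $\{x_n\}$ of $W_\mu$ with $\sigma(x_n)\to0$ and a point $x_*$ satisfying* (G3)(b).

By Claim 3, $\sigma$ is finite at the endpoint of every chain. We can thus choose $x_{n+1}\in W_\mu(x_n)$ inductively with $G(x_n,x_{n+1})\ge\sigma(x_n)/2$. Claim 3 gives
$$
\sum_nq(x_n,x_{n+1})\le r,\qquad\sum_n\sigma(x_n)\le2\mu r.\tag{4.2}
$$
Take $x_*$ from (G3). If (a) holds, then $0\le\mu q(x_n,x_*)\le G(x_n,x_*)\le\sigma(x_n)\to0$, so (b) holds as well.

**Claim 5:** *Assertions* (i) *and* (iii) *hold.*

By Claim 3, $x_n\in W_\lambda(x_0)$ and $q(x_0,x_n)\le r$. For large $n$, (G2) and the triangle inequality give
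$$
G(x_0,x_*)\ge\lambda\big(q(x_0,x_*)-q(x_n,x_*)\big)+G(x_n,x_*)-a(r)\,b(q(x_n,x_*)).
$$
Letting $n\to\infty$ proves (i). Then (G1) gives (iii).

**Claim 6:** *Assertion* (ii) *holds.*

Suppose that $G(x_*,u)>c>\mu q(x_*,u)$ for some point $u$ and some real $c$. Then $c>0$ and $(x_*,u)\in\mathcal M$. Applying (G2) to $x_n,x_*,u$ gives $\liminf_nG(x_n,u)>c$. On the other hand, $\limsup_n\mu q(x_n,u)\le\mu q(x_*,u)<c$. So for large $n$ we have $u\in W_\mu(x_n)$ and $\sigma(x_n)\ge c$, which contradicts (4.2).

Now let $\mu=\lambda$. The error term in (G2) vanishes, so $W_\lambda$ is transitive and $x_n\in W_\lambda(x_m)$ for $n\ge m$. The argument of Claim 5, with $x_m$ in place of $x_0$, gives $x_*\in W_\lambda(x_m)$. Any $u\in W_\lambda(x_*)$ then lies in $W_\lambda(x_m)$ and satisfies
$$
\lambda q(x_*,u)\le G(x_m,x_*)+G(x_*,u)\le G(x_m,u)\le\sigma(x_m).
$$
Letting $m\to\infty$ yields $q(x_*,u)=0$. $\square$

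**Comment 4.2.** **(a)** Theorem 3.1 is a special case with $a\equiv0$. In case (E), apply Theorem 4.1 to the constant structure $\Theta$. Superadditivity gives (G2), and the assumption on Picard sequences gives (G3)(a). Condition (G1) holds for large $r$, and for $r=\sqrt\varepsilon$ when $x_0$ is an $\varepsilon k$-solution. By Proposition 3.2, case (N) is case (E) on the subspace $W(x_0)$.

**(b)** Monotone structures are covered with $a\equiv0$ and $\mathcal M$ equal to the graph of $W_\lambda$. For $G_N$, the required condition is (F3-c) alone, so under (S) and (G1) the restriction (F3-d) can be dropped. For $G_E$, the condition is that $f(x)-f(u)\in\mathcal D_x$ implies $\mathcal D_x+\mathcal D_u\subseteq\mathcal D_x$.

We next state the principle in terms of the problem data. No inclusions between domination sets are assumed.

**Theorem 4.3 (variational principle for continuous structures).** *Let $(X,q)$ be forward-complete, let $a,b$ be moduli, and let $p$ be a seminorm on $Y$ with $p(k)=0$. Assume for all $x,u\in X$:*

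**(H1)** (additivity) $\mathcal D_x+\mathcal D_x\subseteq\mathcal D_x$.

**(H2)** (variation of costs) $p(f(x)-f(u))\le b(q(x,u))$.

**(H3)** (variation of the structure) *If $z$ lies in one of the sets $\mathcal D_x,\mathcal D_u$, then $z+a(q(x,u))p(z)k$ lies in the other.*

**(H4)** (lower semicontinuity) *If $q(x_n,x)\to0$ and $\eta>0$, then $f(x_n)-f(x)+\eta k\in\mathcal D_x$ for large $n$.*

*Let $x_0$ be an $\varepsilon k$-solution, $\lambda>0$, and $r:=\varepsilon/\lambda$. If $I(r)<\infty$, then assertions* (i)–(iii) *of Theorem 4.1 hold with*
$$\mu=\lambda+16I(r).$$
*Instead of $I(r)<\infty$, assume that $J(r)<\infty$ and:*

**(H5)** (uniform pointedness) *There are a linear functional $\xi$ and a number $\kappa\ge1$ such that, whenever $q(x_0,x)\le2r$, we have $p\le\xi$ on $\mathcal D_x$ and $\xi(f(x_0)-f(x))\le\kappa\,b(q(x_0,x))$.*

*Then* (i)–(iii) *hold with*
$$\mu=\lambda+2\kappa J(r).$$

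**Proof.** Condition (G1) holds because $G(x_0,\cdot)\le\varepsilon$. Since $p(z-tk)=p(z)$, condition (H3) gives
$$
g_x(z)\ge g_u(z)-a(q(x,u))p(z),\qquad g_u(z)\ge g_x(z)-a(q(x,u))p(z).\tag{4.3}
$$
Write $f(x)-f(w)=(f(x)-f(u))+(f(u)-f(w))$. The superadditivity of $g_x$ and $g_w$, together with (4.3) and (H2), yields
$$
\begin{aligned}
G_E(x,w)&\ge G_E(x,u)+G_E(u,w)-a(q(x,u))\,b(q(u,w)),\\
G_N(x,w)&\ge G_N(x,u)+G_N(u,w)-b(q(x,u))\,a(q(u,w)).
\end{aligned}\tag{4.4}
$$
So (G2) holds with $\mathcal M=X\times X$. The order of the moduli does not matter, since $I$ and $J$ are symmetric in them.

A sequence of finite length is forward-Cauchy and hence has a forward limit $x_*$. By (H4), $\liminf_n G_N(x_n,x_*)\ge0$. By (4.3) and (H2), the same holds for $G_E$. This gives (G3)(b) and proves the first statement.

Now assume (H5) and put $\delta:=2\kappa J(r)\ge a(r)b(r)/r$. It is enough to reprove Claim 2, because Claims 3–6 then apply unchanged.

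Take a chain of length $\ell\le2r$ and put $z_i:=f(u_i)-f(u_{i+1})$. The gains are nonnegative, so $z_i$ lies in $\mathcal D_{u_i}$ or $\mathcal D_{u_{i+1}}$. Therefore
$$
\sum_ip(z_i)\le\sum_i\xi(z_i)=\xi(f(x_0)-f(u_n))\le\kappa b(\ell).
$$
Let $v:=x_0$ for efficiency and $v:=u_n$ for nondomination. By superadditivity and (4.3),
$$
G(x_0,u_n)\ge\sum_ig_v(z_i)\ge\sum_ic_i-a(\ell)\sum_ip(z_i)\ge\sum_ic_i-\kappa a(\ell)b(\ell).
$$
Finally, $\kappa a(\ell)b(\ell)\le\kappa J(2r)\ell\le\delta\ell$ by (2.2). $\square$

The next proposition verifies these assumptions in normed spaces.

**Proposition 4.4 (sufficient conditions in normed spaces).** *Let $Y$ be normed. Suppose that each $\mathcal D_x$ is a closed convex cone, different from $Y$, that contains the closed ball of center $k$ and radius $\rho>0$. Suppose that, for some moduli $b,\omega$ and all $x,u$,*
$$
\|f(x)-f(u)\|\le b(q(x,u)),
$$
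$$
\operatorname{dist}(z,\mathcal D_x)\le\omega(\|f(x)-f(u)\|)\,\|z\|\quad\text{for all }z\in\mathcal D_u .
$$
*Then* (S) *and* (H1)–(H4) *hold with*
$$
p:=\operatorname{dist}(\cdot,\mathbb Rk),\qquad a:=\rho^{-1}(1+\|k\|/\rho)\,\omega\circ b .
$$
*If, for some $\xi\in Y^*$, the cones $\mathcal D_x$ with $q(x_0,x)\le2r$ lie in $\{z\mid\|z\|\le\xi(z)\}$, then* (H5) *holds with $\kappa=\|\xi\|$.*

**Proof.** Only (H3) is not immediate. We have $g_x(z)\ge-\|z\|/\rho$, so by superadditivity $g_x$ is finite and $1/\rho$-Lipschitz.

Given $z$, the vector $z_0:=z-g_u(z)k\in\mathcal D_u$ is unchanged when a multiple of $k$ is added to $z$. Hence $\|z_0\|\le(1+\|k\|/\rho)p(z)$. It follows that
$$
g_x(z)-g_u(z)=g_x(z_0)\ge-\rho^{-1}\operatorname{dist}(z_0,\mathcal D_x)\ge-a(q(x,u))p(z).
$$
The same estimate holds with $g_x$ and $g_u$ interchanged. This gives (H3). $\square$

**Comment 4.5.** **(a)** Let $a$ and $b$ be multiples of $t^\alpha$ and $t^\beta$, with $\theta:=\alpha+\beta>1$. Taking $r=\varepsilon^{1/\theta}$ gives $\mu=O(\varepsilon^{1-1/\theta})$. For a Lipschitz structure in Proposition 4.4 we have $\alpha=\beta$, so the condition is $\beta>1/2$. If $f$ is Lipschitz too, we recover the classical scale $r=\sqrt\varepsilon$, $\mu=O(\sqrt\varepsilon)$.

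**(b)** Freezing the cone at $x_0$ and then applying (4.3) leaves an error $a(r)b(q(x_*,u))$. A perturbation linear in $q$ absorbs this error when $b$ is Lipschitz, but not otherwise. This is why the chain estimates are needed.

**(c)** Discontinuous costs are allowed in two ways. First, (H2) ignores the component of $f$ along $k$, which need only be lower semicontinuous. Second, let $X$ be a complete metric space, $Y$ a Banach space, and $f$ any mapping with closed graph. Then $f$ is Lipschitz for the complete metric $q(x,u)+\|f(x)-f(u)\|$. With this metric, Theorem 4.3 applies to every uniformly continuous structure as in Proposition 4.4.

**Example 4.6 (a structure with cycles).** Let $Y=\mathbb R\times\mathbb C$, $k=(1,0)$, and
$$
\mathcal D(t,z):=\{(t',z')\mid t'\ge\operatorname{Im}(\bar zz')\}.\tag{4.5}
$$
Let $X$ be the closed unit disc and $f(x):=(h(x),x)$, with $h$ lower semicontinuous. Both gains equal $h(x)-h(u)+\operatorname{Im}(\bar xu)$.

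No set $\mathcal D_x$ contains another. The total gain around a positively oriented triangle is twice its area. If $h$ is radial, each move around such a triangle that is equilateral and centered at $0$ has positive gain. Thus the inclusion and cyclic hypotheses in Comment 3.3(a,c) fail.

Yet (H1)–(H4) hold with $p(t,z)=|z|$ and $a(t)=b(t)=t$. For every $\varepsilon k$-solution, Theorem 4.3 applies with $\lambda=r=\sqrt\varepsilon$ and $\mu=17\sqrt\varepsilon$.

We turn to sharpness. The following construction uses lacunary sums, a classical source of counterexamples in Young integration [19], with scales chosen in the manner of Oskolkov [17]. On $\mathbb C$ write $\langle z,z'\rangle:=\operatorname{Re}(\bar zz')$.

**Lemma 4.7 (oscillating data).** *Let $a,b$ be nonzero moduli, $\rho>0$, and $0<S<I(\rho)/108$, where $I(\rho)=\infty$ is allowed. Then there are smooth functions $P,\Phi:\mathbb R\to\mathbb C$ and $h:\mathbb R\to\mathbb R$, and numbers $A\le a(\rho)/3$ and $B\le b(\rho)/3$, with the following properties:*

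- *$P$, $\Phi$ and $h$ have moduli of continuity $a$, $b$ and $\frac43Ab$, respectively;*
- $|P|\le A$, $\ |\Phi|\le B$, $\ |h|\le\frac43AB$, *and* $AB\le4S\rho$;
- $h'+\langle P,\Phi'\rangle\equiv-S$.

*If $a=b$, then $P=-i\Phi$.*

**Proof.** Set $t_0:=\rho$. Given $t_j$, write $a_j:=a(t_j)$, $b_j:=b(t_j)$ and $w_j:=a_jb_j/t_j$. Let $t_{j+1}$ be the largest $t>0$ such that
$$
a(t)\le\frac{a_j}2,\qquad b(t)\le\frac{b_j}2,\qquad\frac{a(t)}t\ge\frac{2a_j}{t_j},\qquad\frac{b(t)}t\ge\frac{2b_j}{t_j}.
$$
Stop if there is no such $t$. Otherwise $t_{j+1}\le t_j/4$, and one of the four inequalities is an equality at $t_{j+1}$.

If the first is an equality, then $\int_{t_{j+1}}^{t_j}a'b'\le(b_{j+1}/t_{j+1})(a_j-a_{j+1})=w_{j+1}$. If the third is, then $a'\le2a_j/t_j$ on this interval, and the integral is at most $2w_j$. The other two cases are symmetric. If the process stops at $t_j$, then the third or the fourth inequality fails for all $t>0$, and $\int_0^{t_j}a'b'\le2w_j$. Hence $I(\rho)\le3\sum_jw_j$.

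We can therefore choose $n$ and $\theta\in(0,1/6)$ with $\theta^2\sum_{j\le n}w_j=S$. With all indices running from $0$ to $n$, put
$$
P(x):=-i\theta\sum_ja_je^{ix/t_j},\qquad\Phi(x):=\theta\sum_jb_je^{ix/t_j},
$$
$$
h(x):=\theta^2\sum_{j\ne l}a_jb_l\,\frac{\sin\big(x(1/t_l-1/t_j)\big)}{1-t_l/t_j}.
$$
Differentiation gives $h'+\langle P,\Phi'\rangle=-S$.

Set $A:=\theta\sum a_j\le2\theta a(\rho)$ and $B:=\theta\sum b_j\le2\theta b(\rho)$. Then $AB\le4\theta^2w_0\rho\le4S\rho$. Since $|1-t_l/t_j|\ge3/4$ for $j\ne l$, we have $|h|\le\frac43AB$.

For $d>0$, split the following sum at $t_j=d$. Summing two geometric series gives
$$
\sum_ja_j\min\{2,d/t_j\}\le4a(d)+2a(d),
$$
and likewise for $b$. As $\theta<1/6$, this gives the moduli of $P$ and $\Phi$. Over a distance $d$, the $(j,l)$ term of $h$ changes by at most $\frac43\theta^2a_jb_l\min\{2,d/t_l\}$. This gives the modulus of $h$. $\square$

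Call a problem *admissible for* $(a,b)$ if it satisfies (H1)–(H4), $X$ is a complete metric space, $\dim Y\le4$, $f$ is continuous, and each $\mathcal D_x$ is a closed convex cone, different from $Y$, with $k$ in its interior.

**Theorem 4.8 (sharpness).** *Let $a,b$ be nonzero moduli and $\lambda,r>0$. The following hold for either relation.*

**(a)** *Let $0\le\gamma<\min\{\lambda,10^{-4}I(r)\}$. Some admissible problem on a compact interval has a $\lambda rk$-solution $x_0$ such that no $x_*\in W_\lambda(x_0)$ satisfies $W_{\lambda+\gamma}(x_*)=\{x_*\}$.*

**(b)** *Let $I(1)=\infty$ and $\nu>0$. Some admissible problem has $\varepsilon k$-solutions for every $\varepsilon>0$, although $W_\nu(x)\ne\{x\}$ for all $x\in X$. If $a=b$, the structure can be taken to be* (4.5), *with $f$ bounded and having a multiple of $b$ as a modulus in norm.*

**(c)** *Let $a(r)\le1/2$, $\lambda\le b(r)/r$, and $0\le\gamma<\frac14\min\{\lambda,J(r)\}$. Then the conclusion of* (a) *holds for a problem in $Y=\mathbb R^2$ with pointed cones that satisfies* (H5) *with $\kappa=5$.*

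**Proof.** **(a)** Choose $S$ with $2\gamma<S<\min\{2\lambda,I(r)/4320\}$, and put $\rho:=r/40$. By (2.2), Lemma 4.7 applies. Let
$$X=[0,r],\qquad Y=\mathbb R\times\mathbb C\times\mathbb R,\qquad k=(1,0,0),\qquad p(t,z,w)=|z|.$$
With $\lambda':=\lambda-S/2>0$, set
$$
f(x):=(h(x)-\lambda'x,\ \Phi(x),\ x),\qquad\mathcal D_x:=\{(t,z,w)\mid t+\langle P(x),z\rangle\ge0\}.
$$
Since $f$ is injective, these sets come from a structure on $Y$, and the problem is admissible.

With $v=x$ for efficiency and $v=u$ for nondomination,
$$
G(x,u)=\lambda'(u-x)+h(x)-h(u)+\langle P(v),\Phi(x)-\Phi(u)\rangle .
$$
The lemma gives
$$
G(x,u)\le\lambda'(u-x)+19S\rho,\qquad\lim_{u\downarrow x}\frac{G(x,u)}{u-x}=\lambda'+S.\tag{4.6}
$$
By the first relation, $G(0,u)<\lambda r$ for all $u\in X$. So $x_0=0$ is a $\lambda rk$-solution and $r\notin W_\lambda(0)$. Since $\lambda'+S>\lambda+\gamma$, the second relation gives $W_{\lambda+\gamma}(x)\ne\{x\}$ for every $x<r$.

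**(b)** Here $I(\rho)=\infty$ for all $\rho>0$. For each integer $n\ge1$, apply Lemma 4.7 with $S=\nu+1$ and $\rho=1/n$, and index the resulting data by $n$. Then $A_n,B_n\to0$.

Let $X:=\mathbb R\times\{1,2,\dots\}$ with the Euclidean metric, and keep $Y,k,p$ as in (a). Put $H_n:=h_n+3A_nB_n$, so that $A_nB_n\le H_n\le5A_nB_n$. Define
$$
f(x,n):=(H_n(x),\ \Phi_n(x),\ 4n+\arctan x),
$$
$$
\mathcal D_{(x,n)}:=\{(t,z,w)\mid t+\langle P_n(x),z\rangle\ge0\}.
$$
Again $f$ is injective. Distinct lines are at distance at least $1$, while $A_n\le a(1)/3$ and $B_n\le b(1)/3$. Hence (H2) and (H3) also hold between different lines, and the problem is admissible.

The limit in (4.6), now with $\lambda'=0$, shows that $W_\nu(x,n)\ne\{(x,n)\}$ at every point. On the other hand, for all $(u,m)\in X$,
$$
\begin{aligned}
G_E((x,n),(u,m))&\le5A_nB_n+A_n(B_n+b(1)),\\
G_N((x,n),(u,m))&\le5A_nB_n+a(1)B_n .
\end{aligned}
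$$
The second estimate uses $H_m(u)\ge|\langle P_m(u),\Phi_m(u)\rangle|$. Both bounds tend to $0$ as $n\to\infty$, so $\varepsilon k$-solutions exist for every $\varepsilon>0$.

If $a=b$, delete the last coordinate. Since $P_n=-i\Phi_n$, the structure becomes (4.5). The norm estimate for $f$ follows from the lemma on each line, and from the boundedness of $f$ between lines.

**(c)** Choose $\rho\in(0,r]$ and $S$ with $4\gamma<S\le\min\{\lambda,a(\rho)b(\rho)/\rho\}$. Put
$$
\beta:=\frac{b(\rho)}\rho\ge\lambda,\qquad\alpha:=\frac S{\beta\rho}\le\frac{a(\rho)}\rho,\qquad s:=\lambda+\frac S4 .
$$
Let $X=[0,\rho]$, $k=(1,0)$ and $p(t,z)=|z|$. Take $P(x):=\alpha x$ for efficiency and $P(x):=-\alpha x$ for nondomination. Define
$$
f(x):=\Big(-(\beta+s)x+\beta\int_0^xP,\ -\beta x\Big),\qquad\mathcal D_x:=\{(t,z)\mid t\ge|z|-P(x)z\}.
$$
The mapping $f$ is injective, and concavity of the moduli gives (H2) and (H3). Since $|P|\le1/2$, the cones are pointed and $p\le\xi$ on them for $\xi(t,z):=2t$. Moreover,
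$$
\xi(f(0)-f(x))\le2\big(1+\tfrac54+\tfrac14\big)\beta x\le5b(x),
$$
which completes the verification of (H5).

For $u\ge x$, direct calculation gives in both cases
$$
G(x,u)=s(u-x)-\frac{S(u-x)^2}{2\rho}.
$$
As $s\ge S$, the function $G(0,\cdot)$ increases on $X$. Its maximum is $G(0,\rho)=(\lambda-S/4)\rho<\lambda\rho\le\lambda r$. So $0$ is a $\lambda rk$-solution and $\rho\notin W_\lambda(0)$. Since $s>\lambda+\gamma$, no $x<\rho$ satisfies $W_{\lambda+\gamma}(x)=\{x\}$. $\square$

**Comment 4.9.** **(a)** Consider the following property of a pair of moduli: in every admissible problem having $\varepsilon k$-solutions for all $\varepsilon>0$, and for every $\nu>0$, some $x_*$ satisfies $W_\nu(x_*)=\{x_*\}$. By Theorems 4.3 and 4.8(b), this property holds *if and only if* $I(1)<\infty$. In particular, continuity of the data alone does not give an unscalarized principle for general convex cones. The exponent $1/2$ in Comment 4.5(a) cannot be included, even for the fixed structure (4.5).

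**(b)** Uniform pointedness changes the threshold. If $a(t)=b(t)=\sqrt{t/\log(1/t)}$ near $0$, then $I(r)=\infty$ for all $r>0$, while $J(r)\to0$ as $r\downarrow0$. With these moduli the principle holds under (H5) and fails for half-spaces.

**(c)** We have not optimized the numerical constants or the dependence on $\kappa$.

## 5. Variational Rationality in Behavioral Sciences

### 5.1. Worthwhile Moves under Drifting Preferences

In Soubeyran's variational rationality model, as presented in [5, Section 5], $f(x)$ is a vector of pains and $\nu q(x,u)k$ is the resistance to moving from $x$ to $u$. A move is worthwhile *ex ante* if $G_E(x,u)\ge\nu q(x,u)$, and *ex post* if $G_N(x,u)\ge\nu q(x,u)$. A *variational trap* is a position that is worthwhile to reach and not worthwhile to leave.

Our results allow the agent's trade-offs to drift in any direction and even to produce cycles. Claim 3 shows that, at resistance $\mu$, every succession of worthwhile moves from $x_0$ still has length at most $r$. By (4.2), one of the first $n$ positions of the greedy process admits no worthwhile move with gain above $2\mu r/n$.

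### 5.2. Traps That Are Both Ex Ante and Ex Post

In [5] the two kinds of traps come from separate theorems. Under our assumptions one position can serve as both.

**Theorem 5.1 (traps without regret).** *Let $(X,q)$ be forward-complete and assume* (H1)–(H4). *Let $x_0$ be both $\varepsilon k$-efficient and $\varepsilon k$-nondominated. Let $\lambda>0$ and $r:=\varepsilon/\lambda$, and suppose that $I:=I(r)<\infty$. Then there is $x_*$ with $q(x_0,x_*)\le r$ such that, for both $G=G_E$ and $G=G_N$,*
$$
G(x_0,x_*)\ge\lambda q(x_0,x_*)\qquad\text{and}\qquad G(x_*,u)\le(\lambda+18I)\,q(x_*,u)\quad\text{for all }u\in X .
$$

**Proof.** By (4.3), (H2) and (2.2), whenever $q(x,u)\le r$, each of the two gains is at least the other minus $I\,q(x,u)$.

Apply Theorem 4.3 to $G_E$ with $\lambda+I$ in place of $\lambda$. We obtain $x_*$ with $q(x_0,x_*)\le r$ such that
$$
G_E(x_0,x_*)\ge(\lambda+I)q(x_0,x_*),\qquad G_E(x_*,\cdot)\le(\lambda+17I)q(x_*,\cdot).
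$$
The comparison of gains gives the first assertion for $G_N$. It also gives the second when $t:=q(x_*,u)\le r$.

If $t>r$, then (4.4) and $G_N(x_0,x_*)\ge0$ yield
$$
\lambda r\ge G_N(x_0,u)\ge G_N(x_*,u)-b(r)a(t)\ge G_N(x_*,u)-It .
$$
Hence $G_N(x_*,u)\le(\lambda+I)t$. $\square$

At resistance $\lambda$, the agent thus wants to move to $x_*$ and does not regret the move afterwards. Once the resistance exceeds $\lambda+18I$, no move of positive length away from $x_*$ is worthwhile from either viewpoint. By Theorem 4.8, some increase in resistance is in general unavoidable when preferences drift.
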